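\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\me}[3]{\langle #1\vert #2\vert #3\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Acc}{\mathcal A}

\begin{document}
\title{The price of privacy for adversarially robust quantum classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise can certify a quantum classifier against adversaries by making it differentially private. For classical data this route costs almost nothing, because every sufficiently robust classifier can be turned into an accurate private one. We determine what it costs for quantum data. We consider $K$ classes given by subspaces of $n$ qubits, classification from a single copy, and privacy with respect to changing one qubit. Suppose some measurement errs with probability at most $\beta\le1/2$ on the span of all $t$-qubit corruptions of each class. We prove that, once $t\gtrsim\log K/\min\{\epsilon,1\}$, the accuracy that can always be retained under $\epsilon$-differential privacy is $\Theta(\min\{1,e^{\epsilon}/(K\beta)\})$, with absolute constants. Letting $t\to\infty$ and then $\epsilon\to0$, we also find its sharp value for large $K$: it is $(\mathbb E\sqrt X)^2$, where $X$ follows the Marchenko--Pastur law of mean $1$ and variance $K\beta$. Thus robustness guarantees accurate and strongly private classification when $\beta\ll1/K$, and does not when $\beta\gg1/K$. Classically, any $\beta<1/2$ is enough. For fixed $K$ and rational $\beta$, our hard tasks withstand corruption of a constant fraction of the qubits, yet no private measurement beats the accuracy of depolarisation noise by more than a factor $4/\beta$. If several answers are acceptable, robustness fails to give strong privacy even with zero error and six outcomes. All results are information-theoretic.
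\end{abstract}
\maketitle

\section{Introduction}

Adding noise is one of the few defences against adversarial examples that comes with a proof. Noise makes a classifier differentially private, so that its output distribution changes slowly with its input, and a confident prediction then survives any small attack~\cite{lecuyer}. Du, Hsieh, Liu, Tao and Liu~\cite{du} brought this argument to quantum classifiers, using depolarisation noise and quantum differential privacy~\cite{zhou}. Later work sharpened the certificates~\cite{weber,hirche}, used other noise sources and encodings~\cite{huang,gong}, and treated attacks on a limited number of qubits~\cite{angrisani}. How much of the robustness available to a quantum classifier can be reached through privacy?

For classical data, essentially all of it can. Following Dwork and Lei~\cite{dworklei}, Hopkins, Kamath, Majid and Narayanan~\cite{hopkins} and Asi, Ullman and Zakynthinou~\cite{asi} showed how to convert any robust algorithm into a private one of comparable accuracy. The conversion reads the input, computes its distance to each possible answer, and samples an answer with a probability that decays in that distance~\cite{mcsherry,asiduchi}. For quantum data these distances are observables, and they need not commute. To our knowledge, neither a general conversion nor an obstruction to one was known.

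We settle this question for single-copy classification of subspaces, with attacks and privacy both measured in numbers of qubits. The answer is governed by the product $K\beta$ of the number of classes and the error of the robust classifier. When $K\beta$ is small, robustness against $t$ qubits gives an accurate classifier with privacy budget $O(\log K/t)$, as in the classical case. When $K\beta$ is large, there are tasks on which every $\epsilon$-private measurement has accuracy at most $e^\epsilon/(K\beta)$, however large $t$ is. These bounds match up to an absolute constant for every $\epsilon$, provided $t\gtrsim\log K/\min\{\epsilon,1\}$. In the limit of strong privacy and many classes we find the exact transition curve.

This limits every defence based on privacy, whatever noise it uses. For sufficiently large fixed $K$, some tasks can be classified with $99\%$ accuracy after a constant fraction of the qubits is corrupted, while no classifier with $50\%$ accuracy has a privacy certificate against even two qubits on all test states.

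After giving the definitions, we construct the private classifiers and then the tasks that show them to be optimal. We then derive the transition curve, treat tasks with several acceptable answers, and compare with classical data. Proofs not completed in the main text are given in the appendices.

\section{Background}

\subsection{Classification task}

\begin{definition}[$K$-class task]
A \emph{task} is a list of nonzero subspaces $V_1,\dots,V_K$ of $\mathcal H=(\mathbb C^2)^{\otimes n}$, with $K\ge2$. A \emph{classifier} is a POVM $\{M_k\}_{k=1}^K$ on $\mathcal H$. Its \emph{accuracy} is the minimum of $\me{\psi}{M_k}{\psi}$ over all $k$ and all unit vectors $\psi\in V_k$.
\end{definition}

Any circuit, together with its ancillas and its noise, is such a POVM. Accuracy refers to one copy of the test state. We call a task \emph{classical} if every $V_k$ is spanned by computational basis states.

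\subsection{Adversarial examples}

For a subspace $V$, let $V^{(r)}$ be the span of the vectors $P\psi$, where $\psi\in V$ and $P$ is a Pauli string of weight at most $r$. This is the quantum Hamming neighbourhood of Osborne and Winter~\cite{osborne}. We write $\Pi_k^{(r)}$ for the projector onto $V_k^{(r)}$.

\begin{definition}[Adversarial robustness]
Let $t\ge1$ be an integer and $0<\beta\le1/2$. A task is \emph{$(t,\beta)$-robust} if some POVM $\{E_k\}$ satisfies $\me{\phi}{E_k}{\phi}\ge1-\beta$ for all $k$ and all unit vectors $\phi\in V_k^{(t)}$.
\end{definition}

This covers every attack whose Kraus operators are linear combinations of $t$-qubit operators, including coherent choices of location and postselection. For a classical task, $V_k^{(t)}$ is spanned by the strings within Hamming distance $t$ of class $k$. Hamming distance is denoted by $d(\cdot,\cdot)$.

\subsection{Differential privacy}

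\begin{definition}[Quantum differential privacy]
Two $n$-qubit states $\rho,\sigma$ are \emph{neighbours} if $\Tr_i\rho=\Tr_i\sigma$ for some qubit $i$. A classifier is \emph{$\epsilon$-private} if $\Tr(M_k\sigma)\le e^{\epsilon}\Tr(M_k\rho)$ for all $k$ and all neighbours $\rho,\sigma$.
\end{definition}

Neighbours that differ in one register are used in Refs.~\cite{aaronson,depalma,angrisani}. Ref.~\cite{du} uses trace distance instead. We choose the local notion because it extends the classical one, and because any two states are joined by a bounded number of steps of constant trace distance~\cite{angrisani}.

Applied along a chain of $r$ neighbours, the argument of Refs.~\cite{lecuyer,du} gives the following \emph{privacy certificate of radius $r$}. If an $\epsilon$-private classifier satisfies
\begin{equation}\label{eq:cert}
\Tr(M_k\sigma)>e^{2\epsilon r}\max_{j\ne k}\Tr(M_j\sigma),
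\end{equation}
then $k$ remains the most likely label after any $r$ qubits of $\sigma$ are changed. The depolarisation noise of Ref.~\cite{du} acts on a classifier as
\begin{equation}\label{eq:dep}
E_k\longmapsto(1-p)E_k+\frac pK I .
\end{equation}
The result is $\epsilon$-private when $p=K/(e^\epsilon+K-1)$.

\begin{definition}[Accuracy guaranteed under privacy]
Let $\Acc_{\epsilon,t}(K,\beta)$ be the infimum, over all $n$ and all $(t,\beta)$-robust $K$-class tasks, of the best accuracy of an $\epsilon$-private classifier. Its \emph{strong-privacy limit} is
\[
\Acc(K,\beta)=\lim_{\epsilon\to0}\ \lim_{t\to\infty}\Acc_{\epsilon,t}(K,\beta).
\]
\end{definition}

Both limits exist, since $\Acc_{\epsilon,t}$ is nondecreasing in $\epsilon$ and in $t$.

\section{Making robust quantum classifiers private}

We begin with a quantum version of the weights in the inverse-sensitivity mechanism~\cite{asiduchi}. Call a unitary \emph{local} if it acts only on one data qubit and a reference system. Operators on the data are extended by the identity on the reference.

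\begin{lemma}\label{lem:weights}
Let $\{E_k\}$ be a POVM. Let $0\le F_k^{(r)}\le I$, for $r=0,\dots,t$, satisfy
\begin{equation}\label{eq:ladder}
UF_k^{(r)}U^\dagger\le F_k^{(r+1)}\quad(r<t,\ U\text{ local}),\qquad
\sqrt{F_k^{(t)}}\,(I-E_k)\sqrt{F_k^{(t)}}\le\beta I .
\end{equation}
Set $F_k^{(r)}=I$ for $r>t$, and for $\alpha>0$ define $W_k=(1-e^{-\alpha})\sum_{r\ge0}e^{-\alpha r}F_k^{(r)}$. Then $\Tr(W_k\sigma)\le e^\alpha\Tr(W_k\rho)$ for all neighbours, and
\begin{equation}\label{eq:frame}
F_k^{(0)}\le W_k\le I,\qquad W_k\le F_k^{(t)}+e^{-\alpha t}I,\qquad
\Big\|\sum_kF_k^{(t)}\Big\|\le\big(1+\sqrt{K\beta}\big)^2 .
\end{equation}
In a $(t,\beta)$-robust task, $F_k^{(r)}=\Pi_k^{(r)}$ satisfies Eq.~\eqref{eq:ladder}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
See Appendix~\ref{app:weights}.
\end{proof}

Classically, one would now divide each weight by the sum of the weights. For noncommuting operators it is unclear whether this preserves privacy. The last bound in Eq.~\eqref{eq:frame} lets us divide by a number instead.

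\begin{theorem}[From robustness to privacy]\label{thm:upper}
Consider a $(t,\beta)$-robust $K$-class task, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $0<\gamma<1/2$ and $t\ge\ln(K/\gamma)/(\gamma\epsilon)$, some $\epsilon$-private classifier has accuracy at least $(1-2\gamma)(1+\sqrt{K\beta})^{-2}$.
\item[(b)] If $t\ge4\ln(4K)/\min\{\epsilon,1\}$, some $\epsilon$-private classifier has accuracy at least $\frac1{400}\min\{1,e^\epsilon/(K\beta)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We rescale the $W_k$ and distribute the remaining probability uniformly over the labels. For large $\epsilon$ we use $E_kW_kE_k$ in place of $W_k$. The details are in Appendix~\ref{app:upper}.
\end{proof}

Neither bound depends on the number of qubits. The construction also applies to classes of mixed states that are not closed under superposition. In that case we require a much smaller error, but only against fixed Pauli attacks.

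\begin{prop}\label{prop:mixed}
Let the $K$ classes be arbitrary sets of $n$-qubit states. Let $0<\gamma<1/2$ and $\ln(K/\gamma)/(\gamma\epsilon)\le t\le n$. Suppose some classifier errs with probability at most $\gamma^3K^{-1}(12en/t)^{-t}$ on $P\sigma P$, for every state $\sigma$ in every class and every Pauli string $P$ of weight at most $t$. Then some $\epsilon$-private classifier errs with probability at most $5\gamma$ on every such $\sigma$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
We replace the projectors $\Pi_k^{(r)}$ by resolvents. See Appendix~\ref{app:mixed}.
\end{proof}

\section{Limits of protection by noise}

\subsection{Robust tasks with no accurate private classifier}

We now show that the dependence on $K\beta$ is unavoidable. Take a finite system of points and coloured lines in which every line has $q$ points, and every point lies on one line of each of $K$ colours. A test state is the uniform superposition of the points on a line, and its class is the colour of that line.

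If the incidence graph were a rooted tree, we could measure the point and report the colour of its parent line. This would fail with probability at most $1/q$. We therefore attach to each state a bit string that locates it in the graph, in such a way that even a corrupted string confines it to a forest. A robust classifier can choose its roots after reading the string. A private classifier cannot depend strongly on the string, and so is limited by a count over the whole graph, which has only $q/K$ points per line.

The next lemma supplies the strings. A \emph{cover} of a graph $H$ is a graph with a homomorphism onto $H$ that is bijective on each neighbourhood.

\begin{lemma}\label{lem:graph}
For every finite simple graph $H$ there is a constant $C$, polynomial in the size of $H$, with the following property. For every integer $t\ge1$ there are a cover $\mathcal G$ of $H$ with at most $2^{Ct}$ vertices, an integer $m\le Ct$, and strings $x(v)\in\{0,1\}^m$ indexed by the vertices of $\mathcal G$, such that:
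\begin{enumerate}
\item[(i)] adjacent vertices have strings at distance $1$;
\item[(ii)] for every $y\in\{0,1\}^m$, the vertices with $d(x(v),y)\le t$ induce a forest.
\end{enumerate}
In particular, $\mathcal G$ has girth greater than $2t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
We combine Margulis' construction of graphs of large girth~\cite{margulis} with a randomly compressed version of the $\mathbb Z_2$-covers in Ref.~\cite{ags}. See Appendix~\ref{app:graph}.
\end{proof}

\begin{theorem}[Robustness without privacy]\label{thm:lower}
Let $K\ge2$, and let $\beta=s/q\le1/2$ for positive integers $s,q$. For every $t\ge1$ there is a $(t,\beta)$-robust $K$-class task on $n\le\mathrm{poly}(K,q)\,t$ qubits such that, for every $\epsilon>0$, every $\epsilon$-private classifier has accuracy at most $e^\epsilon/(K\beta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
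We protect the superposition with an error-correcting code and leave the string exposed. See Appendix~\ref{app:lower}.
\end{proof}

Approximating $\beta$ from below by rationals and using Theorem~\ref{thm:upper}(b), we obtain the order of the guaranteed accuracy at every privacy budget.

\begin{corollary}\label{cor:order}
For all $K\ge2$, $0<\beta\le1/2$, $\epsilon>0$ and $t\ge4\ln(4K)/\min\{\epsilon,1\}$,
\[
\frac1{400}\min\Big\{1,\frac{e^\epsilon}{K\beta}\Big\}\le\Acc_{\epsilon,t}(K,\beta)\le\min\Big\{1,\frac{e^\epsilon}{K\beta}\Big\}.
\]
\end{corollary}

The hard tasks also have two consequences for the method of Ref.~\cite{du}.

\begin{corollary}\label{cor:cert}
The tasks of Theorem~\ref{thm:lower} have the following properties for every $t$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, depolarising the robust classifier as in Eq.~\eqref{eq:dep} attains the best $\epsilon$-private accuracy to within a factor $4/\beta$.
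\item[(b)] Let $s=1$ and $K^2>32q^5$. Whatever its privacy budget, no classifier of accuracy at least $1/2$ has a privacy certificate of radius $2$ on all test states.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The exact transition}

For $\lambda>0$, put $\lambda_\pm=(1\pm\sqrt\lambda)^2$ and
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\bigg(\int_{\lambda_-}^{\lambda_+}\sqrt x\;\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi\lambda x}\,dx\bigg)^2 .
\end{equation}
This is $(\mathbb E\sqrt X)^2$ for a Marchenko--Pastur variable $X$ of mean $1$ and variance $\lambda$. It satisfies $\Phi(\lambda)=1-\lambda/4+O(\lambda^2)$ near zero, $\Phi(1)=64/(9\pi^2)\approx0.72$, and $\Phi(\lambda)=\Phi(1/\lambda)/\lambda$.

\begin{theorem}[Strong-privacy limit]\label{thm:sharp}
As $K\to\infty$, uniformly in $0<\beta\le1/2$,
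\[
\Acc(K,\beta)=(1+o(1))\,\Phi(K\beta).
\]
For two classes, $\Acc(2,\beta)=1-\beta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The value is attained by a smoothed pretty good measurement~\cite{hausladen} followed by weak depolarisation. A dilation argument shows that the worst case for this measurement is asymptotically a shift operator. For the converse, private classifiers for the tasks of Theorem~\ref{thm:lower} converge to a decomposition of the trace on an algebra of free projections, which we bound by duality. See Appendix~\ref{app:sharp}.
\end{proof}

The function $\Phi$ appears in Montanaro's analysis of the pretty good measurement on random states~\cite{montanaro}, and worst-case bounds for that measurement through the Gram matrix are given in Ref.~\cite{montanaro2}. In Theorem~\ref{thm:sharp} the states are not random: $\Phi$ is the worst case over all robust tasks. The converse can be read as a finite version of the fact that one cannot average over a free group, as used in Ref.~\cite{schwartz}.

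\subsection{Tasks with several acceptable answers}

Theorem~\ref{thm:upper} makes privacy cheap when the robust error is small enough. This depends on there being one correct label. Consider instead the task of \emph{excluding} a class. The classes may now overlap, and the goal is to name one to which the input does not belong. The error of $\{M_k\}$ is the maximum of $\me{\psi}{M_k}{\psi}$ over all $k$ and all unit vectors $\psi\in V_k$.

\begin{theorem}[Zero-error case]\label{thm:zero}
For every $t\ge1$ there are six subspaces $V_k$ of $O(t)$ qubits with the following properties. Some POVM solves the exclusion task for the subspaces $V_k^{(t)}$ with zero error. Every $\epsilon$-private POVM with $\epsilon\le1/10$ has error greater than $1/500$ on the uncorrupted subspaces $V_k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
The robust measurement uses a matching in a forest. An accurate private one would force the two sides of an unbalanced bipartite graph to have nearly the same size. See Appendix~\ref{app:zero}.
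\end{proof}

\section{Comparison to the classical protocol}

Neither obstruction occurs for classical tasks. If such a task is $(t,\beta)$-robust with $\beta<1/2$, no string lies within distance $t$ of two classes. Distinct classes are therefore more than $2t$ apart. Following Refs.~\cite{mcsherry,hopkins,asi}, measure the string $x$ and output $k$ with probability proportional to $e^{-\epsilon d(x,V_k)/2}$. This is $\epsilon$-private, also for quantum neighbours, whose measured strings can be coupled to differ in at most one bit. Its error is at most $Ke^{-\epsilon t}$. The classical counterpart of $\Acc(K,\beta)$ thus equals $1$ for every $K$ and every $\beta<1/2$.

In particular, at fixed $\beta<1/2$ and large $K$, accuracy $1/2$ needs only $\epsilon=O(\log K/t)$ on classical data. On quantum data it can need $\epsilon\ge\ln(K\beta/2)$ for every $t$.

For a classical exclusion task with zero error at radius $t$, every string is more than $t$ away from some class. Sampling $k$ with probability proportional to $e^{\epsilon d(x,V_k)/2}$ then has error at most $e^{-\epsilon t/2}$. In Theorem~\ref{thm:zero} the error does not decay with $t$.

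\section{Discussion}

For single-copy classification of subspaces, we have determined how much accuracy is lost in the worst case by asking a robust quantum classifier to be private. In the strong-privacy limit there is no loss for two classes and little loss when $\beta\ll1/K$. Beyond that threshold, the guaranteed accuracy follows $\Phi(K\beta)$ down to zero. Certifying all robust quantum classifiers will therefore require methods other than privacy.

Our private classifiers need not be computationally efficient. Our hard tasks use error-correcting codes and do not consist of independent copies of a state, so the relation between robustness and privacy for estimation from such copies remains open. It also remains open to find $\Acc(K,\beta)$ for fixed $K\ge3$, and to decide whether $\Phi(K\beta)$ can be approached with $\epsilon t=O(\log K)$. Our proof of that sharp value uses $\epsilon t$ of order $K^2$.

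\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Taking $U=I$ in Eq.~\eqref{eq:ladder} shows that $F_k^{(r)}$ increases with $r$. This gives the bounds on $W_k$ in Eq.~\eqref{eq:frame}. Shifting the summation index gives $UW_kU^\dagger\le e^\alpha W_k$ for every local $U$. If $\Tr_i\rho=\Tr_i\sigma$, then purifications of $\rho$ and $\sigma$ purify the same state of the other $n-1$ qubits, so they differ by a local unitary. Hence $\Tr(W_k\sigma)\le e^\alpha\Tr(W_k\rho)$.

Write $F_k=F_k^{(t)}$, and consider the block matrix $B$ with entries $B_{jk}=E_j^{1/2}F_k^{1/2}$. It is the product of the isometric column $(E_j^{1/2})_j$ and the row $(F_k^{1/2})_k$, so $\|B\|^2=\|\sum_kF_k\|$. The diagonal part of $B$ is a contraction. The $k$th block column of its off-diagonal part has squared norm $\|F_k^{1/2}(I-E_k)F_k^{1/2}\|\le\beta$. Thus $\|B\|\le1+\sqrt{K\beta}$.

Finally, expand a local unitary in the Pauli basis of its data qubit. This shows that it maps $V_k^{(r)}\otimes\mathcal H_{\rm ref}$ into $V_k^{(r+1)}\otimes\mathcal H_{\rm ref}$. The projectors $\Pi_k^{(r)}$ therefore satisfy the first condition in Eq.~\eqref{eq:ladder}. The second is the definition of robustness. \qed

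\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\lambda=K\beta$.

\emph{Part (a).} Apply Lemma~\ref{lem:weights} with $\alpha=\gamma\epsilon$. Since $Ke^{-\alpha t}\le\gamma$, we have $\sum_kW_k\le cI$ with $c=(1+\gamma)(1+\sqrt\lambda)^2$. Define
\[
N_k=\frac{1-\gamma}{c}W_k,\qquad R=I-\sum_kN_k\ge\gamma I,\qquad M_k=N_k+\frac RK .
\]
For neighbours $\rho,\sigma$ we have $\Tr(N_k\sigma)\le e^\alpha\Tr(N_k\rho)$. By convexity of the exponential,
\[
\Tr(R\sigma)-\Tr(R\rho)=\sum_k\Tr\big(N_k(\rho-\sigma)\big)\le e^\alpha-1\le\gamma(e^\epsilon-1)\le(e^\epsilon-1)\Tr(R\rho).
\]
So $\{M_k\}$ is an $\epsilon$-private POVM. It satisfies
\begin{equation}\label{eq:Mlower}
M_k\ge\frac{1-2\gamma}{(1+\sqrt\lambda)^2}\,F_k^{(0)},
\end{equation}
and $F_k^{(0)}=\Pi_k^{(0)}$ gives the claim.

\emph{Part (b).} Part (a) with $\gamma=1/4$ gives accuracy at least $\frac18\min\{1,1/\lambda\}$. This suffices if $\lambda\le1$ or $e^\epsilon\le6$.

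Otherwise, apply Lemma~\ref{lem:weights} with $\alpha=1$. Now $e^{-t}\le1/K\le\beta$, so
\[
\|W_k^{1/2}(I-E_k)\|^2\le\|(I-E_k)\Pi_k^{(t)}(I-E_k)\|+e^{-t}\le2\beta .
\]
Put $N_k=E_kW_kE_k\le E_k$. The triangle inequality for the Hilbert--Schmidt norm gives, for every state $\rho$,
\[
\Big|\sqrt{\Tr(N_k\rho)}-\sqrt{\Tr(W_k\rho)}\Big|\le\sqrt{2\beta}.
\]
For neighbours it follows that
\[
\Tr(N_k\sigma)\le\Big(\sqrt{e\Tr(N_k\rho)}+(1+\sqrt e)\sqrt{2\beta}\Big)^2\le6\Tr(N_k\rho)+29\beta .
\]
Let $a=\min\{1/2,e^\epsilon/(100\lambda)\}$ and $M_k=aN_k+(I-a\sum_jN_j)/K$. The second term lies between $I/(2K)$ and $I/K$. Therefore
\[
\frac{\Tr(M_k\sigma)}{\Tr(M_k\rho)}\le\frac{6a\Tr(N_k\rho)+29a\beta+1/K}{a\Tr(N_k\rho)+1/(2K)}\le\max\{6,\,58a\lambda+2\}\le e^\epsilon .
\]
For a unit vector $\psi\in V_k$ we have $W_k\ge\ket\psi\bra\psi$. Hence $\me\psi{M_k}\psi\ge a\me\psi{E_k}\psi^2\ge a/4$. \qed

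\section{Proof of Proposition~\ref{prop:mixed}}\label{app:mixed}

Let $\{E_k\}$ be the given classifier and set $\beta=\gamma^2/K$. Define
\[
B_k^{(j)}=\sum_{\mathrm{wt}(P)\le j}P(I-E_k)P,\qquad F_k^{(r)}=\Big(I+\frac{4^{t-r}}{\beta}B_k^{(t-r)}\Big)^{-1}.
\]
Let $U$ be local on qubit $i$, and let $Q$ range over the four Pauli operators on that qubit. For $X\ge0$, the operator $\sum_QQXQ$ dominates $X$ and commutes with $U$. Hence
\[
U^\dagger B_k^{(j-1)}U\le\sum_QQB_k^{(j-1)}Q\le4B_k^{(j)} .
\]
Inversion reverses the operator order, so the first condition in Eq.~\eqref{eq:ladder} holds. The second holds because $x/(1+x/\beta)\le\beta$ for $x\ge0$.

The derivation of Eq.~\eqref{eq:Mlower} used only these conditions, so it applies with $\lambda=\gamma^2$. There are at most $(3en/t)^t$ Pauli strings of weight at most $t$. For $\sigma$ in class $k$ we thus have
\[
1-\Tr(F_k^{(0)}\sigma)\le\frac{4^t}{\beta}\Tr(B_k^{(t)}\sigma)\le\gamma .
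\]
The success probability is at least $(1-2\gamma)(1-\gamma)(1+\gamma)^{-2}\ge1-5\gamma$. \qed

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Orient the edges of $H$ and number them $1,\dots,h$. The matrices $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $b=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group. The elements $g_j=a^jba^{-j}$, for $1\le j\le h$, freely generate a subgroup of it, and $\|g_j^{\pm1}\|\le B:=3(2h+1)^2$. A nonempty reduced word of length at most $4t$ in the $g_j$ is a nonidentity integer matrix with entries of size at most $B^{4t}$. It therefore differs from the identity modulo $N=B^{4t}+2$.

Define a cover $\mathcal G_0$ on $V(H)\times SL_2(\mathbb Z/N)$ by joining $(u,g)$ to $(v,gg_j)$ whenever edge $j$ runs from $u$ to $v$. Nonbacktracking walks spell reduced words, so $\mathcal G_0$ has girth greater than $4t$. It has at most $|V(H)|N^4$ vertices. Its numbers of vertices and of directed paths of length $4t$ are thus both at most $C_1^t$, for an integer $C_1$ polynomial in the size of $H$.

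Put $m=64C_1t$. Assign to each edge of $\mathcal G_0$ an independent uniform coordinate in $\{1,\dots,m\}$. Flipping these coordinates along a fixed path of length $4t$ produces a simple random walk on $\{0,1\}^m$. Call the path \emph{confined} if this walk stays within distance $2t$ of its start.

A confined walk makes at least $t$ steps towards its start. While the walk is within distance $2t$, each such step has conditional probability at most $2t/m$. A path is therefore confined with probability at most $2^{4t}(2t/m)^t=(2C_1)^{-t}$. The expected number of confined paths is less than $1$, so we can fix an assignment with none.

Let $\mathcal G$ have vertex set $V(\mathcal G_0)\times\{0,1\}^m$. Join $(v,y)$ to $(v',y')$ if $vv'$ is an edge and $y'$ is $y$ with that edge's coordinate flipped. Set $x(v,y)=y$. This is a cover of $H$ of the required size, and (i) holds.

A cycle in $\mathcal G$ projects to a closed nonbacktracking walk in $\mathcal G_0$. By the girth bound, this walk has length greater than $4t$ and its first $4t$ steps form a path. If all strings on the cycle were within distance $t$ of one string, that path would be confined. This proves (ii). By (i), a cycle of length at most $2t$ would violate (ii). \qed

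\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:cert}}\label{app:lower}

\subsection{Encoding}\label{app:enc}

For any $\kappa,t\ge1$, there is a code that encodes $\kappa$ qubits into $O(\kappa+t)$ qubits and corrects $t$ errors~\cite{css}. Let $\mathrm{Enc}$ be its encoding isometry. Dilating the recovery channel gives an isometry $\mathrm{Dec}$ with $\mathrm{Dec}\,P\,\mathrm{Enc}\,\psi=\psi\otimes a_P$ for every Pauli string $P$ of weight at most $t$, where $a_P$ does not depend on $\psi$. For $x\in\{0,1\}^m$, write $[x,\psi]=\ket x\otimes\mathrm{Enc}\,\psi$. We use two facts.

First, suppose $V$ is spanned by vectors $[x_i,\psi_i]$. Given any state in $V^{(t)}$, measure the first register, obtaining $y$, and decode the second. By linearity, the decoded state is supported on
\begin{equation}\label{eq:support}
\operatorname{span}\{\psi_i:\ d(x_i,y)\le t\}.
\end{equation}

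Second, a POVM $\{M_k\}$ induces a POVM $\{M_k(x)\}$ on the logical space for each $x$, by compression along the isometry $\psi\mapsto[x,\psi]$. If $d(x,x')=1$, the states $[x,\psi]$ and $[x',\psi]$ are neighbours. For such strings, $\epsilon$-privacy implies
\begin{equation}\label{eq:fibre}
M_k(x)\le e^\epsilon M_k(x'),\qquad\|M_k(x)-M_k(x')\|\le1-e^{-\epsilon}\le\epsilon .
\end{equation}

\subsection{The task and its robust classifier}

Apply Lemma~\ref{lem:graph} with radius $t+1$ to the complete bipartite graph with sides $\{1,\dots,K\}$ and $\mathbb Z_q$. A vertex above $k$ is a \emph{line} $\ell$ of colour $k(\ell)=k$. A vertex above $j\in\mathbb Z_q$ is a \emph{point} $z$ of index $j(z)=j$. Write $z\in\ell$ for adjacency and $Z$ for the set of points. The $|Z|/q$ lines of each colour partition $Z$.

The logical space is $\mathbb C^Z$. Define
\[
\ket{\ell,a}=\frac1{\sqrt q}\sum_{z\in\ell}e^{2\pi i\,a\,j(z)/q}\ket z\quad(0\le a<s),\qquad
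V_k=\operatorname{span}\big\{[x(\ell),\ket{\ell,a}]:\ k(\ell)=k,\ 0\le a<s\big\}.
\]
This uses $m+O(\log|Z|+t)\le\mathrm{poly}(K,q)\,t$ qubits. We abbreviate $\ket\ell=\ket{\ell,0}$.

The robust classifier measures the string, obtaining $y$. It roots each component of the forest induced by the vertices with $d(x(v),y)\le t+1$. It then decodes, measures the point, and outputs the colour of that point's parent line. If there is no parent, it outputs any label.

Every line with $d(x(\ell),y)\le t$ has all its points in the forest, and all but at most one of them are its children. A unit vector in $\operatorname{span}_a\ket{\ell,a}$ has squared amplitude at most $s/q$ on each point. Lines of one colour are disjoint. By Eq.~\eqref{eq:support}, the error on $V_k^{(t)}$ is therefore at most $s/q=\beta$.

\subsection{Private classifiers}

There are $sK|Z|/q=K\beta|Z|$ pairs $(\ell,a)$. Since $\sum_a\ket{\ell,a}\bra{\ell,a}\le\sum_{z\in\ell}\ket z\bra z$, Eq.~\eqref{eq:fibre} gives
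\[
\sum_{\ell,a}\me{\ell,a}{M_{k(\ell)}(x(\ell))}{\ell,a}
\le\sum_\ell\sum_{z\in\ell}\me z{M_{k(\ell)}(x(\ell))}z
\le e^\epsilon\sum_z\sum_k\me z{M_k(x(z))}z=e^\epsilon|Z| .
\]
Even the average accuracy is thus at most $e^\epsilon/(K\beta)$. This proves Theorem~\ref{thm:lower}.

For Corollary~\ref{cor:cert}(a), the depolarised classifier has accuracy at least
\[
\frac{(1-\beta)e^\epsilon}{e^\epsilon+K-1}\ge\frac14\min\Big\{1,\frac{e^\epsilon}K\Big\}\ge\frac\beta4\min\Big\{1,\frac{e^\epsilon}{K\beta}\Big\}.
\]

For part (b), accuracy $1/2$ forces $e^\epsilon\ge K/(2q)$. Suppose Eq.~\eqref{eq:cert} holds with $r=2$ on all test states. Then each wrong label has probability at most $e^{-4\epsilon}$. Take two lines $\ell,\ell'$ through a point $z$. They have different colours and, by the girth bound, no other common point. By Eq.~\eqref{eq:fibre}, the POVM $\{M_k(x(z))\}$ misclassifies each of $\ket\ell$ and $\ket{\ell'}$ with probability at most $\eta=Ke^{-3\epsilon}$. With $M=M_{k(\ell)}(x(z))$, Cauchy--Schwarz gives
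\[
\frac1q=\langle\ell|\ell'\rangle\le|\me\ell M{\ell'}|+|\me\ell{I-M}{\ell'}|\le2\sqrt\eta .
\]
Hence $K^3/(8q^3)\le e^{3\epsilon}\le4Kq^2$, contradicting $K^2>32q^5$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use three standard facts.
\begin{enumerate}
\item[(F1)] Let $L$ be the backward shift, with $Le_0=0$ and $Le_j=e_{j-1}$. The operator $J_\lambda=(I+\sqrt\lambda L)^\dagger(I+\sqrt\lambda L)$ is tridiagonal, with diagonal $(1,1+\lambda,1+\lambda,\dots)$ and off-diagonal entries $\sqrt\lambda$. Its spectral measure at $e_0$ is the Marchenko--Pastur law of mean $1$ and variance $\lambda$~\cite{hora}. Thus $\me{e_0}{J_\lambda^{1/2}}{e_0}=\sqrt{\Phi(\lambda)}$.
\item[(F2)] With $|A|=(A^\dagger A)^{1/2}$, the Hilbert--Schmidt norm satisfies $\||A|-|B|\|_2\le\sqrt2\,\|A-B\|_2$~\cite{araki}.
\item[(F3)] Every contraction is the restriction to an invariant subspace of an operator $\hat C$ with $\hat C\hat C^\dagger=I$~\cite{nagy}.
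\end{enumerate}

\subsection{The Gram operator of a robust task}

Fix a $(t,\beta)$-robust task with classifier $\{E_k\}$. Let $\mathcal L=\bigoplus_kV_k^{(t)}$ be the external direct sum. Define $T:\mathcal L\to\mathcal H$ by $T(\phi_1,\dots,\phi_K)=\sum_k\phi_k$, and put $G=T^\dagger T$. With $\beta'=\beta(1+\beta)$, we claim that every unit vector $\xi$ in a single summand satisfies
\begin{equation}\label{eq:gram}
\me\xi{G^{1/2}}\xi\ge\sqrt{\Phi(K\beta')}-\sqrt{2\beta'} .
\end{equation}

Compose $T$ with the isometry $\phi\mapsto(E_j^{1/2}\phi)_j$ to obtain $\tilde T:\mathcal L\to\mathcal H^{\oplus K}$. Then $|\tilde T|=G^{1/2}$. The restriction of $E_k^{1/2}$ to $V_k^{(t)}$ has a polar decomposition $\iota_kD_k$, where $\iota_k$ is an isometry and $D_k\ge\sqrt{1-\beta}\,I$. Let $\iota=\bigoplus_k\iota_k$. For a unit vector $\phi$ in summand $k$,
\[
\|(\tilde T-\iota)\phi\|^2=2-2\me\phi{D_k}\phi\le2-2\sqrt{1-\beta}\le\beta' .
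\]
Hence $\|\tilde T-\iota\|\le\sqrt{\lambda'}$, where $\lambda'=K\beta'$. Define
\[
C=\lambda'^{-1/2}(\tilde T-\iota)(I-\ket\xi\bra\xi)\,\iota^\dagger,\qquad T_0=(I+\sqrt{\lambda'}\,C)\,\iota .
\]
Then $C$ is a contraction and $C\iota\xi=0$. The difference $\tilde T-T_0=(\tilde T-\iota)\ket\xi\bra\xi$ has Hilbert--Schmidt norm at most $\sqrt{\beta'}$. By (F2), it suffices to prove $\langle\xi,|T_0|\xi\rangle\ge\sqrt{\Phi(\lambda')}$.

Extend $C$ to $\hat C$ by (F3), and put $\hat G=(I+\sqrt{\lambda'}\hat C)^\dagger(I+\sqrt{\lambda'}\hat C)$. Then
\[
T_0^\dagger T_0=\iota^\dagger\hat G\iota\ge(\iota^\dagger\hat G^{1/2}\iota)^2 .
\]
The square root is operator monotone, so $|T_0|\ge\iota^\dagger\hat G^{1/2}\iota$. Since $\hat C^\dagger$ is an isometry and $\hat C\iota\xi=0$, the vectors $e_j=(\hat C^\dagger)^j\iota\xi$ are orthonormal. Their closed span is invariant under $\hat C$ and $\hat C^\dagger$, and $\hat C$ acts on it as $L$. Now (F1) proves Eq.~\eqref{eq:gram}.

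For $K=2$ there is a better bound. Write $G=I+O$, with $O$ block off-diagonal. Unit vectors $\phi_k\in V_k^{(t)}$ with errors $b_1,b_2\le\beta\le1/2$ satisfy
\[
|\langle\phi_1|\phi_2\rangle|\le\sqrt{(1-b_1)b_2}+\sqrt{b_1(1-b_2)}\le2\sqrt{\beta(1-\beta)},
\]
so $\|O\|\le2\sqrt{\beta(1-\beta)}$. The diagonal blocks of $G^{1/2}$ are those of $(\sqrt{I+O}+\sqrt{I-O})/2$. This operator is at least $\sqrt{1-\beta}\,I$. Hence
\begin{equation}\label{eq:gram2}
\me\xi{G^{1/2}}\xi\ge\sqrt{1-\beta}\qquad(K=2).
\end{equation}

\subsection{The private classifier}

Fix $0<\gamma<1$ and $\eta=\gamma^2$. Define
\[
\bar\Pi_k=\frac1{t+1}\sum_{r=0}^t\Pi_k^{(r)},\qquad X=\Big(\eta I+\sum_k\bar\Pi_k\Big)^{-1/2},\qquad N_k=X\Big(\bar\Pi_k+\frac\eta KI\Big)X .
\]
The $N_k$ form a POVM. Let $M_k=(1-\gamma)N_k+\gamma I/K$.

For local $U$, Eq.~\eqref{eq:ladder} gives $U\bar\Pi_kU^\dagger\le\bar\Pi_k+I/t$. Using $U^\dagger$ as well, we obtain $\|U\bar\Pi_kU^\dagger-\bar\Pi_k\|\le1/t$. The formula $A^{-1/2}=\pi^{-1}\int_0^\infty(A+u)^{-1}u^{-1/2}du$ and the resolvent identity then give $\|UXU^\dagger-X\|\le K/(2\eta^{3/2}t)$. Since $\|X\|\le\eta^{-1/2}$,
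\[
\|UN_kU^\dagger-N_k\|\le\frac{2K}{\eta^2t}+\frac1{\eta t}\le\frac{3K}{\gamma^4t}.
\]
Neighbours have purifications related by a local unitary, and $M_k\ge\gamma I/K$. So $\{M_k\}$ is $\epsilon$-private once $t\ge3K^2/(\gamma^5\epsilon)$.

Let $\psi\in V_k$ be a unit vector, and let $\xi$ be its copy in summand $k$ of $\mathcal L$. Since $\bar\Pi_k\ge\ket\psi\bra\psi$, we have $\me\psi{N_k}\psi\ge\me\psi X\psi^2$. Also $\sum_j\bar\Pi_j\le TT^\dagger$, and $x^{-1/2}$ is operator decreasing. Therefore
\[
\me\psi X\psi\ge\me\psi{(TT^\dagger+\eta)^{-1/2}}\psi=\me\xi{G(G+\eta)^{-1/2}}\xi\ge\me\xi{G^{1/2}}\xi-\gamma .
\]
As $\gamma$ is arbitrary, Eqs.~\eqref{eq:gram} and~\eqref{eq:gram2} give
\begin{equation}\label{eq:ach}
\sqrt{\Acc(K,\beta)}\ge\sqrt{\Phi(K\beta')}-\sqrt{2\beta'},\qquad\Acc(2,\beta)\ge1-\beta .
\end{equation}

The second bound is an equality. Encode $\sqrt{1-\beta}\ket0+\sqrt\beta\ket1$ and $\sqrt\beta\ket0+\sqrt{1-\beta}\ket1$ in a code correcting $t$ errors. This task is $(t,\beta)$-robust, and by the Helstrom bound no classifier has accuracy above $1-\beta$.

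\subsection{Passing to the infinite tree}

Fix $K,q\ge2$ and write $\Acc=\Acc(K,1/q)$. By the definition of $\Acc$, there are sequences $\epsilon_i\to0$ and $t_i\to\infty$ for which the tasks of Appendix~\ref{app:lower} with $s=1$ have $\epsilon_i$-private classifiers of accuracy at least $\Acc-o(1)$. We suppress the index $i$ on the graph and the classifier.

Let $\Lambda_k=\sum_{k(\ell)=k}\ket\ell\bra\ell$, a projector on $\mathbb C^Z$. The same formula defines projectors on the points of the infinite covering tree. Its points are the elements of the free product of $K$ copies of $\mathbb Z_q$, and its lines are the cosets of the factors. There $\Lambda_k$ averages over the $k$th factor. If $o$ is the identity element, $\tau(Y)=\me oYo$ is a trace on the von Neumann algebra $\mathcal N$ generated by these projectors.

For a noncommutative polynomial $Y$ in $\Lambda_1,\dots,\Lambda_K$, define
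\[
\omega_k(Y)=\lim_i\frac1{|Z|}\sum_z\me z{M_k(x(z))Y}z ,
\]
passing to a subsequence on which the limit exists for every $k$ and every monomial. The girth tends to infinity, so $\sum_k\omega_k=\tau$.

Next expand
\[
\sum_z\me z{M_k(x(z))YY^\dagger}z=\sum_{z,z'}\me{z'}{Y^\dagger}z\me z{M_k(x(z))Y}{z'} .
\]
Only pairs at graph distance at most $2\deg Y$ contribute, and their number per $z'$ is bounded independently of $i$. By Eq.~\eqref{eq:fibre}, replacing $x(z)$ by $x(z')$ changes the sum by $O(\epsilon_i|Z|)$. Hence
\begin{equation}\label{eq:pos}
\omega_k(YY^\dagger)=\lim_i\frac1{|Z|}\sum_{z'}\me{z'}{Y^\dagger M_k(x(z'))Y}{z'}\ge0 .
\end{equation}
Take $Y=\Lambda_k$. Then $Y\ket{z'}=\ket\ell/\sqrt q$, where $\ell$ is the line of colour $k$ through $z'$. Replacing $x(z')$ by $x(\ell)$ costs $O(\epsilon_i)$, and we obtain
\begin{equation}\label{eq:value}
q\,\omega_k(\Lambda_k)\ge\Acc .
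\end{equation}

Each $\omega_k$ is positive and dominated by $\tau$. The form $\omega_k(Y'^\dagger Y)$ therefore equals $\me o{Y'^\dagger\Omega_kY}o$ for a positive contraction $\Omega_k$ on the closure of $\{Y\ket o\}$. The $\Omega_k$ commute there with every $\Lambda_j$ and sum to the identity. Thus $Y\mapsto\me o{\Omega_kY}o$ extends the $\omega_k$ to positive functionals on $\mathcal N$ that sum to $\tau$.

\subsection{The bound on the tree}

From now on all operators act on the tree. Let $S=\sum_k\Lambda_k$ and $R=(S+\eta)^{1/2}$, with $\eta>0$. Let $G$ now denote the Gram operator $(\langle\ell|\ell'\rangle)_{\ell,\ell'}$ of the lines, and put
\[
g=(G^{1/2})_{\ell\ell}\le1,\qquad g_\eta=\me\ell{R^{-1}}\ell=\big(G(G+\eta)^{-1/2}\big)_{\ell\ell}\le g .
\]
These numbers do not depend on $\ell$, because $S$ is invariant under all automorphisms of the tree that map points to points. If $\ell$ is the line of colour $k$ through $o$, then $q\,\tau(\Lambda_kY)=\me\ell Y\ell$ for $Y\in\mathcal N$. In particular,
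\begin{equation}\label{eq:trR}
\tau(R)=\sum_k\tau(\Lambda_kR^{-1})+\eta\,\tau(R^{-1})\le\frac Kq\,g_\eta+\sqrt\eta .
\end{equation}

We next show that $X_k=\Lambda_kR^{-1}\Lambda_k$ is close to $g_\eta\Lambda_k$. Root the tree at $\ell$. The other lines fall into groups of $K-1$ siblings. Siblings have distinct colours, and by symmetry they have the same value of $\me{\ell'}{R^{-1}}\ell$. Hence
\[
q\,\tau\big((X_k-g_\eta\Lambda_k)^2\big)=\sum_{\ell'\ne\ell,\ k(\ell')=k}|\me{\ell'}{R^{-1}}\ell|^2\le\frac{\me\ell{R^{-1}SR^{-1}}\ell}{K-1}\le\frac1{K-1}.
\]
Let $h=(K-1)^{-1/3}$. Let $Q_k\le\Lambda_k$ be the spectral projector of $X_k$, within the range of $\Lambda_k$, for values at most $g_\eta+h$. Chebyshev's inequality gives $q\,\tau(\Lambda_k-Q_k)\le h$. Moreover $\|R^{-1/2}Q_k\|^2\le g_\eta+h$, which is equivalent to $Q_k\le(g_\eta+h)R$. By Eqs.~\eqref{eq:value} and~\eqref{eq:trR},
\[
\Acc\le\frac qK\sum_k\omega_k(\Lambda_k)\le\frac qK(g_\eta+h)\,\tau(R)+h\le(g+h)\Big(g+\frac qK\sqrt\eta\Big)+h .
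\]
Letting $\eta\to0$ gives
\begin{equation}\label{eq:conv}
\Acc(K,1/q)\le g^2+2(K-1)^{-1/3}.
\end{equation}

It remains to evaluate $g$. The matrix $q(G-I)$ is the adjacency matrix of the graph in which two lines are joined when they meet. The root has $q(K-1)$ neighbours. A line at distance $j\ge1$ from the root has one neighbour at distance $j-1$, $K-2$ neighbours at distance $j$, and $(q-1)(K-1)$ neighbours at distance $j+1$.

On the normalised indicators of the spheres around the root, $G$ is therefore tridiagonal. Its diagonal is $1$ followed by the constant $1+(K-2)/q$. Its off-diagonal is $\sqrt{(K-1)/q}$ followed by the constant $\sqrt{(K-1)(q-1)}/q$. If $K\to\infty$ and $K/q\to\lambda\in(0,\infty)$, this matrix converges in norm to $J_\lambda$. By (F1), $g^2\to\Phi(\lambda)$.

\subsection{Uniformity in $\beta$}

By compactness, it suffices to prove $\Acc(K,\beta)/\Phi(K\beta)\to1$ along sequences with $K\to\infty$ and $K\beta\to\lambda\in[0,\infty]$.

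If $0<\lambda<\infty$, then $\beta\to0$, and Eq.~\eqref{eq:ach} gives the lower bound. The upper bound follows from Eq.~\eqref{eq:conv} with $q=\lceil1/\beta\rceil$, since $\Acc(K,\beta)\le\Acc(K,1/q)$.

For the two endpoints, Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} give
\[
(1+\sqrt{K\beta})^{-2}\le\Acc(K,\beta)\le\min\{1,1/(K\beta)\}.
\]
This suffices, because $\Phi(\lambda)\to1$ as $\lambda\to0$ and $\lambda\Phi(\lambda)\to1$ as $\lambda\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Properly colour the edges of the complete bipartite graph $K_{2,3}$ with three colours. Apply Lemma~\ref{lem:graph} with radius $t+2$ and lift the colouring. Let $A$ be the set of vertices of degree $3$ in the cover and $B$ the set of vertices of degree $2$, so that $|B|=\frac32|A|$. Use the encoding of Appendix~\ref{app:enc} with logical space $\mathbb C^{A\cup B}$. This takes $O(t)$ qubits.

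The six classes are indexed by a colour $c$ and a sign $s=\pm1$. The subspace $V_{c,s}$ is spanned by two kinds of vector:
\begin{itemize}
\item $[x(u),(\ket u+s\ket v)/\sqrt2]$, for each edge $uv$ of colour $c$ with $u\in A$;
\item $[x(v),\ket v]$, for each $v\in B$ that meets no edge of colour $c$.
\end{itemize}

\emph{The robust measurement.} Measure the string, obtaining $y$. Root each component of the forest induced by the vertices with $d(x(w),y)\le t+2$. Call $w$ \emph{interior} if $d(x(w),y)\le t+1$. An interior vertex has at least two neighbours in the forest, so it has a child. Working down from the roots, match each interior vertex that is still unmatched to one of its children. This gives a matching that covers all interior vertices.

Decode, and measure in the basis consisting of $(\ket u\pm\ket v)/\sqrt2$ for matched edges and $\ket w$ for unmatched vertices. On the outcome $(\ket u-s\ket v)/\sqrt2$, with $uv$ of colour $c$, answer $(c,s)$. On any other outcome, answer arbitrarily.

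Consider a generator of $V_{c,s}$ whose string is within distance $t$ of $y$. Its logical vector is supported on interior vertices, all of which are matched. Distinct edges of colour $c$ are disjoint, so this vector is orthogonal to every basis vector that produces the answer $(c,s)$. By Eq.~\eqref{eq:support}, that answer never occurs on $V_{c,s}^{(t)}$.

\emph{Private measurements.} Let $\{M_{c,s}\}$ be $\epsilon$-private with error at most $\eta\le1/2$. For an edge $uv$ of colour $c$, with $u\in A$, put
\[
a_{uv,s}=\me u{M_{c,s}(x(u))}u,\qquad b_{uv,s}=\me v{M_{c,s}(x(u))}v .
\]
The generators of the first kind give $\|M_{c,s}(x(u))^{1/2}(\ket u+s\ket v)\|\le\sqrt{2\eta}$. Hence
\begin{equation}\label{eq:edge}
\sqrt{b_{uv,s}}\le\sqrt{a_{uv,s}}+\sqrt{2\eta}.
\end{equation}
Each $u\in A$ meets all three colours, so $\sum a_{uv,s}=|A|$. On $[x(v),\ket v]$, the two answers with the colour missing at $v$ have total probability at most $2\eta$. By Eq.~\eqref{eq:fibre}, it follows that $\sum b_{uv,s}\ge e^{-\epsilon}(1-2\eta)|B|$.

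There are $6|A|$ pairs $(uv,s)$. Taking Euclidean norms in Eq.~\eqref{eq:edge} and dividing by $\sqrt{|A|}$ gives
\[
\sqrt{\tfrac32\,e^{-\epsilon}(1-2\eta)}\le1+\sqrt{12\eta}.
\]
If $\epsilon\le1/10$ and $\eta\le1/500$, the left side exceeds $1.16$ and the right side is less than $1.155$. This is a contradiction. \qed

\end{document}
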